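# MONOTONE SELECTIONS OF PROXIMAL SUBGRADIENT MAPPINGS AND MONOTONE RETRACTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that a monotone selection of a proximal subgradient mapping on $\mathbb R^n$ is cyclically monotone whenever its range is convex with nonempty interior. For $n\ge2$ and a concave modulus $\omega$, the same holds for subgradients with remainder $s\omega(s)$ if and only if $\int_0^1(s\omega(s))^{-1/2}ds=\infty$. It follows that every idempotent monotone map of $\mathbb R^n$ into itself, continuous or not, is cyclically monotone. In the plane, such a map is a nearest point map as soon as its range is connected. The first consequence fails in every infinite-dimensional Hilbert space, and the second fails in $\mathbb R^3$.

AMS subject classification: Primary: 49J52, 47H05; secondary: 41A65, 26B25.

Key words and phrases: proximal subgradients, monotone selection, cyclic monotonicity, retraction, nearest points, proximal normal cone.

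**1. Introduction.** Monotonicity is a condition on pairs of points, whereas the existence of a convex potential is a condition on cycles of every length. A set-valued mapping $T\colon\mathbb R^n\rightrightarrows\mathbb R^n$ is *cyclically monotone* if

$$\sum_{i=0}^m\langle x_{i+1}-x_i,z_i\rangle\le0\qquad\text{whenever } z_i\in T(x_i)\text{ and }x_{m+1}=x_0,$$

and it is *monotone* if this is required only for $m=1$. The two notions differ for $n\ge2$, as a rotation through a right angle shows. This paper concerns a situation in which they agree.

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $f\colon\mathbb R^n\to\mathbb R\cup\{\infty\}$ be finite at $x$. We write $u\in\partial_\omega f(x)$ if there is $c>0$ such that

$$f(y)\ge f(x)+\langle u,y-x\rangle-c\|y-x\|\,\omega(\|y-x\|)\quad\text{for all $y$ near $x$}.$$

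The choice $\omega(s)=s$ gives the *proximal* subgradient mapping $\partial_pf$. For the indicator function $\delta_C$ of a closed set, $\partial_p\delta_C$ is the *proximal normal cone* mapping $\mathrm{PN}_C$. A *selection* of a set-valued mapping $\Gamma$ is a set-valued mapping $T$, possibly with some empty values, such that $T(x)\subset\Gamma(x)$ for all $x$.

Poliquin [13] characterized proximal subgradient mappings by means of a particular family of monotone selections $M_t+tI$ of $\partial_pf+tI$. Here $z\in(M_t+tI)(x)$ means that $x$ maximizes $\langle z,\cdot\rangle-(t/2)\|\cdot\|^2-f$. (The mappings $M_t$ are now called level proximal subdifferentials; see [19].) If $f$ is proper, lower semicontinuous and bounded below by a quadratic, then $M_t+tI$ is onto for large $t$. It is cyclically monotone because it comes from a maximization.

In general there are many other monotone selections that are onto. *Must they all come from a maximization?* For normal cones this contains a very simple question. Every choice of nearest points in a closed set is monotone and idempotent. What other maps have these two properties?

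When the whole subgradient mapping of a lower semicontinuous function is monotone, the function is convex; see [12], and [14], [16] for local versions. These results use all subgradients in a suitable neighborhood. A selection may omit most of them and may be far from maximal monotone, and the points needed to complete it need not be subgradients of $f$. Gribonval and Nikolova [9] identified proximal mappings of nonconvex functions with selections of convex subdifferentials, so cyclic monotonicity is part of their criterion. The closest result that we know is the theorem of Saks and Yu [17]: a monotone map with convex domain and finitely many values is cyclically monotone. For domains with nonempty interior this is the case $f=\delta_C$, $C$ finite, of our question, because then $\mathrm{PN}_C(x)=\mathbb R^n$ on $C$. The same observation shows that every monotone mapping with finite graph is a selection of some $\partial_pf$. Some hypothesis on the range is therefore needed.

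In Theorem 2.4 we show, for arbitrary $f$ and $t$, that a monotone selection of $\partial_pf+tI$ is cyclically monotone if its range is convex with nonempty interior. For $n\ge2$ this remains true with $\partial_\omega$ in place of $\partial_p$ if and only if

$$\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}=\infty. \tag{1.1}$$

Thus a remainder $s^2\log^a(1/s)$, $a\ge0$, is allowed exactly when $a\le2$. In particular the statement is false for gradients of $C^1$ functions.

In Section 3 we apply this to *monotone retractions*, *i.e.*, everywhere defined single-valued monotone maps $P$ with $P\circ P=P$. No continuity is assumed. The answer depends on the dimension.

(a) In $\mathbb R^n$, every monotone retraction is cyclically monotone. It selects nearest points for a squared distance with an additive weight.

(b) In $\mathbb R^2$, a monotone retraction onto a connected set selects ordinary nearest points. In $\mathbb R^3$ this can fail for an arc.

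(c) Every infinite-dimensional real Hilbert space has a monotone retraction that is not cyclically monotone.

**2. Main result.** By concavity $\omega(s)/s$ is nonincreasing, so replacing $\omega(s)$ by $\omega(s)+s$ affects neither $\partial_\omega f$ nor (1.1). We make this replacement once and for all, and put $\varphi(s)=s\omega(s)$. Then

$$s^2\le\varphi(s),\qquad\varphi(\lambda s)\le\lambda^2\varphi(s)\quad(s\ge0,\ \lambda\ge1). \tag{2.1}$$

The letter $K$ denotes constants that may change from line to line. We write $|\cdot|$ for the measure of a set or the length of a segment. The following facts are known; for (a) see [15], for (b) see [11] or [3], and for the Whitney–Glaeser theorem (c) see [6].

THEOREM 2.1. *(a) A mapping is cyclically monotone if and only if it is a selection of $\partial h$ for a lower semicontinuous proper convex function $h$. Monotonicity and cyclic monotonicity pass to inverses.*

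*(b) A single-valued monotone map on an open subset of $\mathbb R^n$ is locally bounded, and is Fréchet differentiable almost everywhere.*

*(c) Let $E\subset\mathbb R^n$, $f\colon E\to\mathbb R$ and $G\colon E\to\mathbb R^n$ satisfy, for all $x,y\in E$,*

$$|f(x)-f(y)-\langle G(y),x-y\rangle|\le K\varphi(\|x-y\|),\qquad\|G(x)-G(y)\|\le K\omega(\|x-y\|).$$

*Then $f$ has a $C^1$ extension to $\mathbb R^n$ with $\nabla f=G$ on $E$ and $\|\nabla f(x)-\nabla f(y)\|\le K'\omega(\|x-y\|)$ on $\mathbb R^n$, for some $K'$.*

We first need a form of the equality of mixed partial derivatives on an arbitrary set. It is classical for $\omega(s)=s$. It is false for every Hölder modulus of exponent less than one, by Balogh's refinement [7] of Alberti's theorem [1]. The use of Stokes' theorem in such questions is not new; see [4] and its references. What is needed here is a summation over scales that reaches (1.1).

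LEMMA 2.2. *Assume (1.1). Let $F\colon\mathbb R^n\to\mathbb R^n$ be Lipschitzian, let $A\subset\mathbb R^n$ have diameter at most $1$, and let $\psi\colon A\to\mathbb R$ satisfy*

$$|\psi(w)-\psi(z)-\langle F(z),w-z\rangle|\le K\varphi(\|w-z\|)\quad(z,w\in A). \tag{2.2}$$

*Then the Jacobian $\nabla F$ is symmetric at almost every point of $A$.*

PROOF. The function $\psi$ is Lipschitzian and extends to the closure of $A$, so we may assume that $A$ is compact. It suffices to show that $\kappa=\partial_1F_2-\partial_2F_1$ vanishes almost everywhere on $A$.

A *gap* is a nondegenerate segment, parallel to $e_1$ or $e_2$, that meets $A$ exactly in its endpoints. Let $U_i$ be the union of the relative interiors of the gaps parallel to $e_i$. For $z\in U_i$ let $\ell_i(z)$ be the length of the corresponding gap through $z$. These sets and functions are Borel, because the distance to $A$ along a given direction is lower semicontinuous. Define a measure $\mu$ on $(0,1]$ by

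$$\int\theta\,d\mu=\sum_{i=1}^2\int_{U_i}\frac{\theta(\ell_i(z))}{\ell_i(z)}\,dz=\sum_{i=1}^2\int_{e_i^\perp}\ \sum_{\text{gaps }N\subset p+\mathbb Re_i}\theta(|N|)\,dp$$

for Borel $\theta\ge0$. Then $\int\ell\,d\mu(\ell)=|U_1|+|U_2|<\infty$. Put

$$R(r)=\frac1r\int\min\{\varphi(\ell),r^2\}\,d\mu(\ell).$$

CLAIM. $\liminf_{r\downarrow0}R(r)=0$.

PROOF OF CLAIM. Let $\rho(s)=s\omega'(s)/\omega(s)$. This is defined almost everywhere and lies in $[0,1]$. For $0<\ell\le1$,

$$\int_0^1\min\Big\{\frac{\varphi(\ell)}{\varphi(s)},1\Big\}\rho(s)\,ds\le\ell+\varphi(\ell)\int_\ell^1\frac{\omega'(s)}{\omega(s)^2}\,ds\le2\ell.$$

Integration with respect to $\mu$ gives

$$\int_0^1R\big(\sqrt{\varphi(s)}\big)\frac{\rho(s)}{\sqrt{\varphi(s)}}\,ds<\infty.$$

On the other hand, $(1-\rho)/\sqrt\varphi$ is the derivative of the bounded nondecreasing function $2\sqrt{s/\omega(s)}$, so it is integrable on $(0,1)$. By (1.1) the integral of $\rho/\sqrt\varphi$ diverges at $0$. The claim follows.

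For $a,b\in A$ let $d(a,b)$ be the line integral of $F$ along $[a,b]$, minus $\psi(b)-\psi(a)$. By (2.1) and (2.2), $|d(a,b)|\le K\varphi(\|b-a\|)$.

Suppose that $[a,b]$ is parallel to $e_1$ or $e_2$. Cut it into closed pieces of length at most $\varepsilon$, and mark the first and last point of $A$ in each piece that meets $A$. The marked points divide $[a,b]$ into gaps and segments of length at most $\varepsilon$. Now $d$ is additive, and the short segments contribute at most $K\|b-a\|\omega(\varepsilon)$. Letting $\varepsilon\downarrow0$, we obtain

$$|d(a,b)|\le K\sum_{\text{gaps }N\subset[a,b]}\varphi(|N|). \tag{2.3}$$

Let $c_r(z)$ be the circulation of $F$ around the square with vertices $z$, $z+re_1$, $z+re_1+re_2$, $z+re_2$. We have $|c_r|\le Kr^2$, and by Green's theorem $r^{-2}c_r\to\kappa$ in $L^1_{\rm loc}$. Let $A_r$ be the set of $z$ for which all four vertices belong to $A$. Continuity of translation in $L^1$ gives $|A\setminus A_r|\to0$.

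For $z\in A_r$, the number $c_r(z)$ is the sum of $d$ over the four sides. Hence (2.3) and the bound $|c_r|\le Kr^2$ yield

$$|c_r(z)|\le K\sum_N\min\{\varphi(|N|),r^2\},$$

where $N$ runs over the gaps contained in the sides. On a line parallel to $e_i$, the points $z$ such that $[z,z+re_i]$ contains a given gap form a set of length at most $r$. By Fubini's theorem, applied to each side, $\int_{A_r}r^{-2}|c_r|\le KR(r)$. The left side tends to $\int_A|\kappa|$, which is therefore zero by the claim. ∎

For a discontinuous map, symmetry of the Jacobian almost everywhere does not usually produce a potential. For a monotone map it does. This can be deduced from the results of [3] and the rank-one theorem [2]; we give a direct proof.

LEMMA 2.3. *Let $S\colon\mathbb R^n\rightrightarrows\mathbb R^n$ be monotone, and let its domain be convex with nonempty interior $\Omega$. Choose $P(z)\in S(z)$ for each $z\in\Omega$. If $\nabla P$ is symmetric almost everywhere, then $S$ is cyclically monotone.*

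PROOF. Let $P^\varepsilon$ be the convolution of $P$ with a standard nonnegative mollifier of radius $\varepsilon$. It is smooth and monotone on the open convex set $\Omega_\varepsilon$ of centers of closed $\varepsilon$-balls contained in $\Omega$. Wherever $P$ is differentiable we have $P^\varepsilon\to P$ and $\nabla P^\varepsilon\to\nabla P$. Thus $\kappa^\varepsilon=\partial_1P_2^\varepsilon-\partial_2P_1^\varepsilon$ tends to zero almost everywhere.

Let $Q\subset\Omega$ be a closed coordinate cube, and choose $b$ with $\|P^\varepsilon\|\le b$ on $Q$ for small $\varepsilon$. Fix $z_3,\dots,z_n$. Then $p=(P_1^\varepsilon,P_2^\varepsilon)$ is a monotone map on a square $Q'$. For $\delta>0$ the map $p+\delta I$ is injective. Since the symmetric part of $\nabla p$ is positive semidefinite,

$$\det(\nabla p+\delta I)\ge(\kappa^\varepsilon)^2/4.$$

Changing variables and letting $\delta\downarrow0$ gives $\int_{Q'}(\kappa^\varepsilon)^2\le4\pi b^2$. Hence $\kappa^\varepsilon$ is bounded in $L^2(Q)$, and by Vitali's theorem $\kappa^\varepsilon\to0$ in $L^1(Q)$. The same holds for every pair of coordinates, so the distributional Jacobian of $P$ is symmetric.

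It follows that each $P^\varepsilon$ is the gradient of a convex function on $\Omega_\varepsilon$. In the limit, $P$ is cyclically monotone on the dense set $D$ of its points of differentiability. By Theorem 2.1(a), $P(w)\in\partial h(w)$ on $D$ for a lower semicontinuous proper convex $h$, necessarily finite on $\Omega$.

Let $x\in S(z)$. At every $v\in\Omega$ there is $y\in\partial h(v)$ with $\langle y-x,v-z\rangle\ge0$, namely any cluster point of $P(w)$ as $w\to v$ in $D$. For $w\in\Omega$, the convex function

$$s\mapsto h(z+s(w-z))-s\langle x,w-z\rangle$$

therefore has a nonnegative subgradient at every $s\in(0,1]$, and is nondecreasing there. By lower semicontinuity, $h(w)\ge h(z)+\langle x,w-z\rangle$. In particular $h(z)$ is finite. The inequality extends to $w$ in the closure of $\Omega$ by taking limits along segments. Summing it around a cycle in the graph of $S$ completes the proof. ∎

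We can now answer the question of the introduction. The counterexample in the second half of the proof uses the idea, found in [1] and [7], of integrating a vector field on separated cubes. Here the separation is produced by the jumps of a monotone map.

THEOREM 2.4. *Let $n\ge2$. The modulus $\omega$ satisfies (1.1) if and only if the following holds: for every $f\colon\mathbb R^n\to\mathbb R\cup\{\infty\}$ and every real $t$, each monotone selection of $\partial_\omega f+tI$ whose range is convex with nonempty interior is cyclically monotone.*

*If (1.1) fails, then for every $t$ there is a counterexample in which the selection has range $\mathbb R^n$ and $f$ is a $C^1$ function with $\|\nabla f(x)-\nabla f(y)\|\le K\omega(\|x-y\|)$.*

PROOF. By (2.1), $\partial_\omega f+tI=\partial_\omega(f+(t/2)\|\cdot\|^2)$, so we may take $t=0$. Both directions use the following identity. If $\psi(z)=\langle z,P(z)\rangle-f(P(z))$, $x=P(z)$ and $y=P(w)$, then

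$$\psi(w)-\psi(z)-\langle x,w-z\rangle=f(x)-f(y)-\langle w,x-y\rangle. \tag{2.4}$$

$\Longrightarrow$ Let $T$ be the selection, let $\Omega$ be the interior of its range, and choose $P(z)\in T^{-1}(z)$ for $z\in\Omega$. For a positive integer $k$, let $E_k$ be the set of points $z$ at which $P$ is differentiable and

$$\|P(w)-P(z)\|\le k\|w-z\|\quad\text{if }w\in\Omega,\ \|w-z\|\le k^{-2},$$

$$f(y)\ge f(P(z))+\langle z,y-P(z)\rangle-k\varphi(\|y-P(z)\|)\quad\text{if }\|y-P(z)\|\le k^{-1}.$$

Since $z\in\partial_\omega f(P(z))$, Theorem 2.1(b) shows that these sets cover almost all of $\Omega$.

Let $A\subset E_k$ have diameter at most $k^{-2}$. For $z,w\in A$, the subgradient inequalities at $y=P(w)$ and $x=P(z)$ place the right side of (2.4) between

$$-k\varphi(\|x-y\|)\quad\text{and}\quad\langle z-w,x-y\rangle+k\varphi(\|x-y\|).$$

By (2.1) its absolute value is at most $(k+k^3)\varphi(\|w-z\|)$. Hence Lemma 2.2 applies to any Lipschitzian extension $F$ of $P|_A$.

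Almost every $z\in A$ is thus a density point of the closure of $A$ at which $\nabla F(z)$ exists and is symmetric. At such a point the tangent cone to $A$ is $\mathbb R^n$. Since $P-F$ vanishes on $A$, we get $\nabla P(z)=\nabla F(z)$. Countably many such sets $A$ cover $\bigcup_kE_k$, so $\nabla P$ is symmetric almost everywhere. By Lemma 2.3, $T^{-1}$ is cyclically monotone, and so is $T$.

$\Longleftarrow$ Suppose that the integral in (1.1) is finite. For $k\ge0$ define $\delta_k\in(0,1]$ by $\varphi(\delta_k)=4^{-k}$. Then

$$\sum_k2^k\delta_k=\int_0^1\sum_{\{k:\,\delta_k>s\}}2^k\,ds\le\int_0^1\frac{2\,ds}{\sqrt{\varphi(s)}}<\infty.$$

Therefore $j(s)=\sum_k\delta_k\lfloor2^ks\rfloor$ is a finite nondecreasing function on $\mathbb R$. Put

$$J(z)=(j(z_1),\dots,j(z_n)),\qquad V(z)=\tfrac12(\sin z_1)e_2,\qquad P=I+J+V.$$

We have $\langle P(w)-P(z),w-z\rangle\ge\frac12\|w-z\|^2$, so $P$ is monotone and injective. With $\Delta=\|P(w)-P(z)\|$ it follows that

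$$\|w-z\|\le2\Delta,\qquad\|J(w)-J(z)\|\le4\Delta. \tag{2.5}$$

The map $I+J$ is a selection of $\partial h$, where $h(z)=\frac12\|z\|^2+\sum_i\int_0^{z_i}j$. By convexity and (2.5),

$$0\le h(w)-h(z)-\langle z+J(z),w-z\rangle\le12\Delta^2. \tag{2.6}$$

Let $z^k=2^{-k}\lfloor2^kz\rfloor$, with the integer part taken in each coordinate, and define

$$q(z)=\sum_{k\ge0}\langle V(z^k),z^{k+1}-z^k\rangle.$$

Since $\|z^{k+1}-z^k\|\le\sqrt n\,2^{-k-1}$, the function $q$ is bounded.

CLAIM. $|q(w)-q(z)-\langle V(z),w-z\rangle|\le K\varphi(\Delta)$ for all $z$ and $w$.

PROOF OF CLAIM. Let $z\ne w$, and let $m$ be the least index with $z^m\ne w^m$. Then $\delta_m\le\|J(w)-J(z)\|\le4\Delta$, so $4^{-m}\le16\varphi(\Delta)$. If $m=0$, the expression to be estimated is at most $K(1+\Delta^2)\le K\varphi(\Delta)$. If $m\ge1$, it is the absolute value of

$$\sum_{k\ge m-1}\Big(\langle V(w^k)-V(z),w^{k+1}-w^k\rangle-\langle V(z^k)-V(z),z^{k+1}-z^k\rangle\Big).$$

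All the points occurring here lie in one cube of side $2^{1-m}$, and $V$ is Lipschitzian. The absolute value is therefore at most $K4^{-m}$, which proves the claim.

Put $\psi=h+q$. On $E=P(\mathbb R^n)$ define $G=P^{-1}$ and $f(P(z))=\langle z,P(z)\rangle-\psi(z)$. The first hypothesis of Theorem 2.1(c) follows from (2.4), (2.6) and the claim, and the second follows from (2.5). Extend $f$ accordingly. Then $\nabla f(x)\in\partial_\omega f(x)$ for all $x$, so $P^{-1}$ is a monotone selection of $\partial_\omega f$ with range $\mathbb R^n$.

If it were cyclically monotone, $P$ would be a selection of $\partial h_1$ for a finite convex function $h_1$. The locally Lipschitzian function $h_1-h$ would then have gradient $V$ almost everywhere. This is impossible, because $\partial_1V_2-\partial_2V_1=\frac12\cos z_1$ is not identically zero. ∎

NOTE. In particular, if a monotone selection $T$ of $\partial_pf+tI$ is onto, then it is a selection of $\partial h$ for a convex function $h$. So $T$ is a selection of Poliquin's mapping $M_t+tI$ formed with the function $h-(t/2)\|\cdot\|^2$ in place of $f$. This also holds for $n=1$, where every monotone mapping is cyclically monotone.

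**3. Monotone retractions.** A *retraction onto $C$* is a single-valued map $P$ from the whole space into $C$ that fixes each point of $C$. Suppose that $P$ is monotone and $x=P(z)$. Monotonicity at $z$ and at a point $y\in C$ reads

$$\langle z-x,y-x\rangle\le\|y-x\|^2. \tag{3.1}$$

Thus $P^{-1}$ is a monotone selection of $\partial_p\delta_C+I$, and it is onto. If $C$ is convex, (3.1) already forces $x$ to be the nearest point. For $C=\{0,1\}\subset\mathbb R$, on the other hand, the jump of $P$ can be placed anywhere in $[0,1]$. The next theorem describes this freedom in general. The equivalence of (b) and (c) is known; see [9].

THEOREM 3.1. *For a retraction $P$ of $\mathbb R^n$ onto a set $C$, the following are equivalent.*

*(a) $P$ is monotone.*

*(b) $P$ is cyclically monotone.*

*(c) There is $g\colon C\to\mathbb R$ such that, for every $z$, the point $P(z)$ minimizes $\|x-z\|^2+g(x)$ over $x\in C$.*

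*The weight $g$ is then unique up to a constant, and*

$$|g(x)-g(y)|\le\|x-y\|^2\quad(x,y\in C). \tag{3.2}$$

*Conversely, if $C$ is closed and nonempty, every $g$ satisfying (3.2) is the weight of a monotone retraction onto $C$.*

PROOF. By (3.1) and Theorem 2.4 (or the note, if $n=1$), (a) implies (b). Under (b), $P^{-1}$ is a selection of some $\partial h$, and (c) holds with $g=2h-\|\cdot\|^2$. Adding the two minimality inequalities that compare $P(z)$ with $P(w)$ shows that (c) implies (a).

Taking $z\in C$ in (c) gives (3.2). Let $v(z)$ be the minimum value in (c). The finite convex function $\frac12(\|z\|^2-v(z))$ has $P(z)$ as a subgradient at every $z$, so it is determined by $P$ up to a constant. Since $v=g$ on $C$, so is $g$.

For the converse we must check that the minimum is attained. By (3.2), the continuous function $\theta(x)=\|x\|^2+g(x)$ satisfies

$$\theta(x)\ge2\langle x,y\rangle-\|y\|^2+g(y)\quad(x,y\in C).$$

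Suppose that $x_k\in C$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to e$. Then $\liminf_k\theta(x_k)/\|x_k\|\ge2\langle e,x_i\rangle$ for every $i$, and the right side tends to $\infty$ with $i$. Hence $\theta$ grows faster than linearly on $C$, and a minimizer exists for every $z$. For $z\in C$, (3.2) allows us to choose $z$ itself. ∎

We call $P$ a *nearest point map* if $P(z)$ is a nearest point of $C$ to $z$ for every $z$. By the uniqueness in Theorem 3.1, a monotone retraction is a nearest point map exactly when its weight is constant. Whether (3.2) forces this is a question of Morse–Sard type. The planar argument below is in the spirit of [8], and the phenomenon in (c) goes back to Whitney [20]. We write $\mathcal H^2$ for two-dimensional Hausdorff measure.

COROLLARY 3.2. *(a) Suppose that any two points of $C\subset\mathbb R^n$ lie in a connected subset of $C$ of $\mathcal H^2$-measure zero, for instance a rectifiable arc. Then the monotone retractions onto $C$ are exactly the nearest point maps.*

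*(b) The same conclusion holds for every connected set $C\subset\mathbb R^2$.*

*(c) For $n\ge3$ there are an arc $C\subset\mathbb R^n$ with $\mathcal H^2(C)<\infty$ and a monotone retraction onto $C$ that is not a nearest point map.*

PROOF. (a) Let $g$ satisfy (3.2). Then $\operatorname{diam}g(U)\le(\operatorname{diam}U)^2$ for all $U\subset C$, so $g$ maps $\mathcal H^2$-null sets to null subsets of $\mathbb R$. A connected null subset of $\mathbb R$ is a point. Hence $g$ is constant.

(b) Extend $g$ by continuity to the closure of $C$, which we again call $C$. It is enough to show that $g(C)$ is null. The points of $C$ that are not density points form a null subset of the plane, and their image is null as in (a).

Let $x$ be a density point and let $m$ be a positive integer. If $y\in C$ is close enough to $x$, then $C$ has a point within $\|y-x\|/m$ of each point $x+(i/m)(y-x)$, $0<i<m$. Applying (3.2) along this chain gives $|g(y)-g(x)|\le9\|y-x\|^2/m$. Hence $g(y)-g(x)=o(\|y-x\|^2)$.

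Fix a unit square and $\varepsilon>0$. Let $B_k$ be the set of $x\in C$ in this square such that $|g(y)-g(x)|\le\varepsilon\|y-x\|^2$ for all $y\in C$ with $\|y-x\|\le2/k$. Division into $k^2$ equal squares shows that $g(B_k)$ has outer measure at most $2\varepsilon$. The sets $B_k$ increase, and their union contains the density points in the square. The image of these points thus has outer measure at most $2\varepsilon$, and $\varepsilon$ is arbitrary.

(c) Assouad [5] constructed a curve $\gamma\colon[0,1]\to\mathbb R^3$ which, after scaling, satisfies

$$|s-s'|^{1/2}\le\|\gamma(s)-\gamma(s')\|\le K|s-s'|^{1/2}.$$

Its image $C$ has finite $\mathcal H^2$-measure, and $g=\gamma^{-1}$ is a nonconstant function satisfying (3.2). Apply Theorem 3.1. ∎

For connected plane sets, proximal normal cone mappings can now be recognized from a single monotone mapping, with no condition on cycles; compare [13, Corollary 2.4].

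COROLLARY 3.3. *Let $\Gamma\colon\mathbb R^2\rightrightarrows\mathbb R^2$ have nonempty connected domain $C$. Then $C$ is closed and $\Gamma=\mathrm{PN}_C$ if and only if there is $M\colon\mathbb R^2\rightrightarrows\mathbb R^2$ such that*

*(a) $\Gamma(x)=\bigcup_{s>0}sM(x)$ for all $x$, and $0\in M(x)$ for $x\in C$;*

*(b) $M+I$ is monotone and onto.*

PROOF. $\Longrightarrow$ Let $M(x)$ consist of the vectors $z-x$ for which $x$ is a nearest point of $C$ to $z$.

$\Longleftarrow$ Choose $P(z)\in(M+I)^{-1}(z)$ for each $z$, with $P(z)=z$ on $C$. By Corollary 3.2(b), $P$ is a nearest point map, and in particular $C$ is closed. As in (3.1), $M(x)\subset\mathrm{PN}_C(x)$. If $u\in\mathrm{PN}_C(x)$, then $x$ is the only nearest point to $x+su$ for some $s>0$. Hence $P(x+su)=x$ and $su\in M(x)$. ∎

Finally, we show that finite dimension is essential in Theorems 2.4 and 3.1. The passage to a function with values $\pm1$ in the proof is the purification device of nonatomic games; see [18].

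THEOREM 3.4. *A real Hilbert space $H$ is finite-dimensional if and only if every monotone retraction of $H$ is cyclically monotone. If $H$ is infinite-dimensional, there is a monotone retraction onto a closed, bounded, path-connected set that violates cyclic monotonicity on a cycle of three points.*

PROOF. By Theorem 3.1, only the example is needed. It suffices to construct it in $L^2[0,1]$: any infinite-dimensional $H$ contains a copy of this space, and we can compose with the orthogonal projection onto that copy.

Let $B=\{x:|x|\le1\text{ a.e.}\}$ and $C=\{x:|x|=1\text{ a.e.}\}$. The set $C$ is closed and bounded. Any $x,y\in C$ are joined in $C$ by the path $s\mapsto y1_{[0,s]}+x1_{(s,1]}$. Define

$$\alpha(x)=\int_0^{1/2}x,\qquad\beta(x)=\int_{1/2}^1x,\qquad Lx=\beta(x)1_{[0,1/2]}-\alpha(x)1_{(1/2,1]}.$$

Then $\langle Lx,x\rangle=0$ for all $x$, and $|Lx|\le\frac12$ pointwise for $x\in B$. Call $x\in B$ a *solution for $z$* if

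$$\langle z+Lx,y-x\rangle\le0\quad\text{for all }y\in B. \tag{3.3}$$

Equivalently, $x=\operatorname{sign}(z+Lx)$ almost everywhere on the set where $z+Lx\ne0$.

CLAIM. Every $z$ has a solution in $C$.

PROOF OF CLAIM. A variational inequality for a continuous monotone map on a nonempty closed bounded convex subset of a Hilbert space has a solution; see [10, Chapter III]. Applied to $x\mapsto-z-Lx$, this gives a solution $x\in B$. Outside the set $Z=\{z+Lx=0\}$ we have $|x|=1$. On the part of $Z$ in each half of $[0,1]$, replace $x$ by $1$ to the left of some point and by $-1$ to its right. By the intermediate value theorem, that point can be chosen so that the integral over the half is unchanged. Then $Lx$ is unchanged, and the new function is a solution in $C$. This proves the claim.

If $x$ and $x'$ are solutions for $z$ and $z'$, adding the inequalities (3.3) gives $\langle z-z',x-x'\rangle\ge0$. Every $z\in C$ is a solution for itself, because $|Lz|\le\frac12$. So any choice of solutions $P(z)\in C$, with $P(z)=z$ on $C$, is a monotone retraction.

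Let $x_0,x_1,x_2$ be the functions with constant values $(1,1)$, $(-1,1)$, $(-1,-1)$ on the two halves, and let $x_3=x_0$. The points $z_i=-Lx_i$, $i=0,1,2$, are distinct and lie outside $C$, and $x_i$ is a solution for $z_i$. We may therefore choose $P(z_i)=x_i$. Then

$$\sum_{i=0}^2\langle x_{i+1}-x_i,z_i\rangle=\sum_{i=0}^2\big(\alpha(x_i)\beta(x_{i+1})-\beta(x_i)\alpha(x_{i+1})\big)=\tfrac12+\tfrac12+0>0.$$

Thus $P^{-1}$ violates cyclic monotonicity on this cycle, and $P$ violates it on the reversed cycle. ∎
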